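\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newtheorem{Lemma}[Theorem]{{\bf Lemma}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\cost}{\mathcal{C}}
\numberwithin{equation}{section}

\begin{document}

\title[Distance of normal structured matrices to diagonal form]{On the distance of normal structured matrices to diagonal form under unitary structure-preserving transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It is determined, up to absolute constants and in every unitarily invariant norm, how close to diagonal form a complex normal (skew-)Hamiltonian or per(skew)-Hermitian matrix of order $2n$ can be brought by a unitary structure-preserving similarity. In the Frobenius norm the structured canonical form may miss the optimum by a factor of order $\sqrt n$, whereas one linear assignment problem gives a transformation within a factor $1.31$ of it. The distance from a normal Hamiltonian matrix to the Hamiltonian matrices without purely imaginary eigenvalues is also found, exactly in the spectral norm and up to absolute constants in the other unitarily invariant norms.
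\end{abstract}

\maketitle

\section{Introduction}
By the spectral theorem, a unitary similarity removes the whole off-diagonal part of a normal matrix. This is no longer so if the similarity has to preserve a structure. Let $J=\left[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right]$ and
\begin{align*}
\N&=\{H\in\mathbb C^{2n\times 2n} : HH^H=H^HH\} &&\text{normal matrices,}\\
\Ham&=\{H\in\mathbb C^{2n\times 2n} : (JH)^H=JH\} &&\text{Hamiltonian matrices,}\\
\Z&=\{Z\in\mathbb C^{2n\times 2n} : Z^HZ=I,\ Z^HJZ=J\} &&\text{unitary symplectic matrices.}
\end{align*}
Begovi\'c Kova\v c, Fa{\ss}bender and Saltenberger \cite{BFS} give a canonical form for $H\in\N\cap\Ham$ under similarity by $\Z$. In this form the eigenvalues off the imaginary axis lie on the diagonal, and the purely imaginary ones are paired in $2\times2$ blocks.

Here we ask whether the canonical form is as close to diagonal as possible, and, if not, how close one can get. Let $\|\cdot\|$ be a unitarily invariant norm on $\mathbb C^{2n\times2n}$; smaller matrices are padded with zeros. We study
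\begin{align*}
\delta(H)&=\min\{\|Z^HHZ-D\| : Z\in\Z,\ D\text{ diagonal}\},\\
\ell(H)&=\min\{\|(Z^HHZ)_{21}\| : Z\in\Z\},
\end{align*}
where the index $21$ denotes the lower left $n\times n$ block. The number $\ell(H)$ is also the distance from $H$ to the Hamiltonian matrices without purely imaginary eigenvalues. Subscripts $\tr$, $F$ and $2$ refer to the trace, Frobenius and spectral norm.

The answer can be read off the eigenvalue curves $\lambda_1(t)\ge\dots\ge\lambda_{2n}(t)$ of the Hermitian matrix
\[
S(t)=J(H-\imath tI),\qquad t\in\mathbb R .
\]
For normal $H$ they consist of explicit lines and hyperbolas. We call $\lambda_k(t)$ \emph{misplaced} if it is negative and $k\le n$, or positive and $k>n$. For $r\ge0$ let $\nu(t,r)$ be the number of misplaced eigenvalues of modulus greater than $r$. The region between the $t$-axis and the misplaced parts of the curves, counted with multiplicity, has the half-width at level $r$, the area and the height
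\begin{gather*}
w(r)=\frac12\int_{\mathbb R}\nu(t,r)\,dt,\qquad
\Phi=\int_0^\infty\!\!\int_{\mathbb R}\nu(t,r)\,dt\,dr,\\
\eta=\max_t\,\max\{0,-\lambda_n(t),\lambda_{n+1}(t)\}.
\end{gather*}
Let $\tau=1.1996\ldots$ be the positive root of $\tau\tanh\tau=1$. We prove that for every $n$ and every $H\in\N\cap\Ham$
\begin{gather*}
\delta_{\tr}(H)=2w(0),\qquad \ell_2(H)=\eta,\\
\frac2\tau\,\Phi\le\delta_F(H)^2\le2\sqrt2\,\Phi,\qquad \frac12\,\Phi\le\ell_F(H)^2\le\Phi .
\end{gather*}
The constant $2/\tau$ and the upper bound for $\ell_F$ are best possible. The function $w$ determines $\delta$ and $\ell$ up to absolute constants in every unitarily invariant norm. Moreover, a single explicit $Z\in\Z$ is within a factor $17$ of optimal for both problems in all these norms at once. A suitably ordered canonical form attains $\delta_{\tr}$, but every canonical form may miss $\delta_F$ by a factor of order $\sqrt n$. The reason is that eigenvalues off the axis, which the canonical form has already diagonalized, can serve as relays between distant imaginary eigenvalues.

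Saltenberger \cite[Theorems 1 and 3]{Sal} characterizes the $H\in\N\cap\Ham$ with $\delta(H)=0$. Begovi\'c Kova\v c \cite{Beg} treats the minimization defining $\delta_F$, for arbitrary $H\in\Ham$, by a Jacobi-type method and proves convergence to a stationary point. The distance $\ell$ arises in the passivation of control systems. Mehrmann and Xu \cite{MX} study how imaginary eigenvalues move under Hamiltonian perturbations. Alam, Bora, Karow, Mehrmann and Moro \cite{ABKMM} construct minimal perturbations that make eigenvalues of opposite sign characteristic coalesce, and compute upper bounds for the distance. The curves $\lambda_k(t)$ are a standard tool in that theory. Guglielmi, Kressner and Lubich \cite{GKL} give iterative methods for such nearness problems. These works do not assume normality, but we know of no earlier formula or dimension-free two-sided estimate for $\delta$ or $\ell$ that covers all of $\N\cap\Ham$. For skew-Hermitian $H$, the problems reduce to the classical inequalities of Hoffman--Wielandt \cite{HW} and Lidskii--Mirsky \cite{Bha}.

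Section~\ref{sec:ham} treats normal Hamiltonian and skew-Hamiltonian matrices, and Section~\ref{sec:per} the per-Hermitian and perskew-Hermitian ones. Section~\ref{sec:alg} states the resulting algorithm and compares it with the canonical form.

\section{Distance to diagonal form for normal (skew-)Hamiltonian matrices under unitary symplectic similarity}\label{sec:ham}

We write $x_+=\max\{x,0\}$ and use the same notation for the positive part of a Hermitian matrix. Standard facts on unitarily invariant norms are taken from \cite{Bha}.

\subsection{The Hermitian pencil of a normal Hamiltonian matrix}
Our starting point is the following result.

\begin{Theorem}[{\cite[Theorem 2.2]{BFS}}]\label{thm:can}
Every $H\in\N\cap\Ham$ is similar, by a matrix in $\Z$, to
\begin{equation}\label{eq:can}
\begin{bmatrix}D_1&0&0&0\\0&D_2&0&D_3\\0&0&-D_1^H&0\\0&-D_3&0&D_2\end{bmatrix}
\end{equation}
with diagonal $D_1\in\mathbb C^{n_1\times n_1}$, $D_2\in\imath\mathbb R^{n_2\times n_2}$, $D_3\in\mathbb R^{n_2\times n_2}$ and $n_1+n_2=n$.
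\end{Theorem}

All quantities of interest are invariant under $\Z$, so let $H$ be the matrix \eqref{eq:can}. Imaginary entries of $D_1$ can be moved to $D_2$, and any entry of $D_1$ can be exchanged with its partner in $-D_1^H$. Hence we may write
\[
D_1=\diag(-x_j+\imath a_j)_{j\le n_1},\quad
D_2=\imath\diag\Big(\frac{a_j+b_j}2\Big)_{j>n_1},\quad
D_3=\diag\Big(\frac{b_j-a_j}2\Big)_{j>n_1}
\]
with $x_j>0$ and real $a_j,b_j$. Put $b_j=a_j$ for $j\le n_1$ and $x_j=0$ for $j>n_1$. The matrices $A=\diag(a_j)$, $B=\diag(b_j)$ and $X=\diag(x_j)$ satisfy $AX=BX$. With $Q=\frac1{\sqrt2}\left[\begin{smallmatrix}I&-\imath I\\-\imath I&I\end{smallmatrix}\right]$ we have $Q^H(\imath J)Q=I\oplus(-I)$ and
\begin{equation}\label{eq:pencil}
Q^HS(t)Q=\begin{bmatrix}A-tI&X\\X&tI-B\end{bmatrix}.
\end{equation}
Thus $\imath a_j$ and $\imath b_j$, $j>n_1$, are the imaginary eigenvalues of $H$ with the two opposite sign characteristics. The pencil splits into $2\times2$ and $1\times1$ blocks, and its eigenvalues are
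\begin{equation}\label{eq:list}
\pm\rho_j(t)=\pm\sqrt{(t-a_j)^2+x_j^2}\quad(j\le n_1),\qquad a_j-t,\quad t-b_j\quad(j>n_1).
\end{equation}

For $t$ different from all $a_j,b_j$, exactly $n+m(t)$ of these numbers are positive, where
\[
m(t)=\#\{j:a_j>t\}-\#\{j:b_j>t\}.
\]
The misplaced ones are the $|m(t)|$ of smallest modulus among those with the sign of $m(t)$. If $\varphi(t)$ is the sum of their moduli, then $\Phi=\int\varphi(t)\,dt$. Since $m$ has bounded support, $w(r)$, $\Phi$ and $\eta$ are finite.

We also need variants of $\Phi$. Let $g$ be one of the functions
\[
g_\gamma(u,x)=\sqrt{u^2+2\gamma x^2}\quad(\gamma\in\{\tfrac12,1\}),\qquad g_{\max}(u,x)=\max\{u,x\}.
\]
Replacing $\rho_j(t)$ by $g(|t-a_j|,x_j)$ in the list \eqref{eq:list} defines $\varphi_\gamma,\Phi_\gamma$ and $\varphi_{\max},\Phi_{\max}$. Then $\Phi_{1/2}=\Phi$ and $\Phi_1\le\sqrt2\,\Phi$.

The elements of $\Z$ are the unitary matrices commuting with $J$, that is, $Z=Q(V_1\oplus V_2)Q^H$ with unitary $V_1,V_2$. For $\tilde H=Z^HHZ$ put $\tilde A=V_1^HAV_1$, $\tilde B=V_2^HBV_2$ and $\tilde X=V_1^HXV_2$. Then
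\begin{equation}\label{eq:blocks}
\tilde H_{21}=L+K,\quad \tilde H_{12}=L-K,\qquad K=\tfrac12(\tilde A-\tilde B),\quad L=\tfrac\imath2(\tilde X-\tilde X^H).
\end{equation}
Let $D$ be the diagonal part of $\tilde H$. Let $C=\diag(c_k)$ and $Y=\diag(y_k)$ be the diagonal parts of $\frac12(\tilde A+\tilde B)$ and $\frac12(\tilde X+\tilde X^H)$. Then $D=(-Y+\imath C)\oplus(Y+\imath C)$ and
\begin{equation}\label{eq:off}
Q^HJ(\tilde H-D)Q=\begin{bmatrix}\tilde A-C&\tilde X-Y\\ \tilde X^H-Y&C-\tilde B\end{bmatrix}.
\end{equation}

Two facts hold for every $H\in\Ham$. The first is
\begin{equation}\label{eq:dist}
\ell(H)=\inf\{\|E\| : E\in\Ham,\ H+E\text{ has no purely imaginary eigenvalue}\}.
\end{equation}
Indeed, for such an $E$ the Hamiltonian Schur form \cite{PVL} provides $Z\in\Z$ with $(Z^H(H+E)Z)_{21}=0$, so $\ell(H)\le\|E\|$. Conversely, deleting $\tilde H_{21}$ from $\tilde H$ and adding $\varepsilon I\oplus(-\varepsilon I)$ with small $\varepsilon>0$ leaves no imaginary eigenvalue. For the second fact put $\Delta=Z(\tilde H_{21}\oplus0)Z^H$. The leading $n\times n$ block of $Z^H(S(t)-\Delta)Z$ vanishes. Therefore
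\begin{equation}\label{eq:inertia}
S(t)-\Delta\text{ has at most $n$ positive and at most $n$ negative eigenvalues.}
\end{equation}

\subsection{Upper bounds in the Frobenius norm}\label{sec:upper}
For a permutation $\pi$ of $\{1,\dots,n\}$ let $\Pi e_j=e_{\pi(j)}$, $Z_\pi=Q(I\oplus\Pi)Q^H$ and $H_\pi=Z_\pi^HHZ_\pi$. Let $D_\pi$ be the diagonal part of $H_\pi$. We call $j\le n_1$ \emph{idle} if $\pi(j)=j$, and \emph{used} otherwise. Every $j\le n$ that is not idle is called a \emph{link}. Put
\[
s_j=\tfrac12(a_j-b_{\pi(j)}),\qquad t_j=\tfrac12(a_j+b_{\pi(j)}),\qquad K_\pi=\diag(s_j).
\]
Let $X_\pi$ be the off-diagonal part of $X\Pi$. Its nonzero singular values are the $x_j$ with $j$ used. By \eqref{eq:blocks} and \eqref{eq:off},
\begin{equation}\label{eq:Hpi}
Q^HJ(H_\pi-D_\pi)Q=\begin{bmatrix}K_\pi&X_\pi\\X_\pi^H&K_\pi\end{bmatrix},\qquad
(H_\pi)_{21}=K_\pi+\tfrac\imath2(X_\pi-X_\pi^H).
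\end{equation}
As $X_\pi$ has nonnegative entries and zero diagonal,
\begin{equation}\label{eq:cost}
\|H_\pi-D_\pi\|_F^2=2\,\cost_1(\pi),\qquad \|(H_\pi)_{21}\|_F^2\le\cost_{1/2}(\pi),
\end{equation}
where
\[
\cost_\gamma(\pi)=\sum_js_j^2+\gamma\sum_{j\text{ used}}x_j^2 .
\]

Fix $\gamma\in\{\frac12,1\}$ and let $\pi$ minimize $\cost_\gamma$. We show that $\cost_\gamma(\pi)\le\Phi_\gamma$. Up to an additive constant, minimizing $\cost_\gamma$ is the linear assignment problem with the cost matrix
\begin{equation}\label{eq:assign}
\Big[\tfrac14(a_j-b_k)^2\Big]_{j,k=1}^n-\gamma X^2 .
\end{equation}
By duality \cite{Sch} there are real $\alpha_j,\beta_k$ such that $\alpha_j+\beta_k$ is at most the $(j,k)$ entry of \eqref{eq:assign}, with equality for $k=\pi(j)$.

We turn these numbers into a smooth function by a regularization in the manner of Moreau and Lasry--Lions \cite{LL}. Put
\[
\chi(b)=\max_j\big(a_jb-\tfrac12a_j^2+2\alpha_j\big),\qquad
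\psi(t)=\tfrac12\min_{b\in\mathbb R}\big(\chi(b)+\tfrac12(b-2t)^2\big)-\tfrac12t^2 .
\]
The function $\psi(t)+t^2/2$ is convex, being a partial minimum of a jointly convex function. The function $\psi(t)-t^2/2$ is concave, being a minimum of affine functions. Hence $p=\psi'$ exists and is $1$-Lipschitz. Moreover, for all $j,k,t$,
\begin{equation}\label{eq:squeeze}
\alpha_j-\tfrac12(a_j-t)^2\le\psi(t)\le-\beta_k+\tfrac12(b_k-t)^2 .
\end{equation}
For the left inequality keep only the $j$th term of $\chi$. For the right one take $b=b_k$ and use $\chi(b_k)\le\frac12b_k^2-2\beta_k$. If $j$ is a link and $k=\pi(j)$, the outer terms of \eqref{eq:squeeze} agree at $t=t_j$. Thus
\begin{equation}\label{eq:link}
p(t_j)=s_j\qquad\text{for every link }j.
\end{equation}

Next let $j\le n_1$. By \eqref{eq:squeeze}, for all $t',t''$,
\begin{equation}\label{eq:two}
\psi(t'')-\psi(t')-\tfrac12(t'-a_j)^2-\tfrac12(t''-a_j)^2\le-\alpha_j-\beta_j .
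\end{equation}
The right side is at least $\gamma x_j^2$, with equality if $j$ is idle. We will use the elementary identity
\begin{equation}\label{eq:tent}
\int_{\mathbb R}\big(h-|t-t_0|-|t-a_j|\big)_+dt=\tfrac12\big(h^2-(t_0-a_j)^2\big),\qquad h>|t_0-a_j|.
\end{equation}
The support of the integrand is an interval containing $a_j$.

Suppose that $j$ is idle and $h=|p(t_0)|>|t_0-a_j|$. Take for $t',t''$ the endpoints of this interval, with $t''-t'$ of the sign of $p(t_0)$. Since $p$ is $1$-Lipschitz, the left side of \eqref{eq:two} is at least \eqref{eq:tent}. Consequently
\begin{equation}\label{eq:idle}
|p(t)|\le g_\gamma(|t-a_j|,x_j)\qquad\text{for all $t$, if $j$ is idle.}
\end{equation}

Suppose that $j$ is used, and put $k=\pi^{-1}(j)$. Both $j$ and $k$ are links, and \eqref{eq:two} is an equality for $t'=t_j=a_j-s_j$ and $t''=t_k=a_j+s_k$. From \eqref{eq:link} we get $|s_j-s_k|\le|s_j+s_k|$. So $s_js_k\ge0$, and the interval $\mathcal I$ between $t_j$ and $t_k$ contains $a_j$. Hence
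\begin{equation}\label{eq:used}
\gamma x_j^2\le\int_{\mathcal I}\big(|p(t)|-|t-a_j|\big)\,dt\le2|s_js_k| .
\end{equation}
The last bound follows by integrating $|p(t)|\le\min\{|s_j|+|t-t_j|,\ |s_k|+|t-t_k|\}$.

Now let $\mu_1\ge\dots\ge\mu_{2n}$ be the list defining $\varphi_\gamma(t)$. Since $\sum_k|\mu_k-p(t)|\ge\sum_{k\le n}\mu_k-\sum_{k>n}\mu_k$,
\begin{equation}\label{eq:test}
\varphi_\gamma(t)\ge\tfrac12\sum_k\big(|\mu_k|-|\mu_k-p(t)|\big).
\end{equation}
We build the list in three steps and follow the right side. Abbreviate $g=g_\gamma(|t-a_j|,x_j)$.
\begin{enumerate}
\item For each link $j$ take $a_j-t$ and $t-b_{\pi(j)}$, that is, $s_j\pm|t-t_j|$. As $|s_j-p(t)|\le|t-t_j|$, this pair contributes $(|s_j|-|t-t_j|)_+$. The integral of this is $s_j^2$.
\item For each idle $j$ add $\pm g$. This contributes $-(|p|-g)_+$, which is zero by \eqref{eq:idle}.
\item For each used $j$ replace $\pm|t-a_j|$ by $\pm g$. This adds $(\min\{|p|,g\}-|t-a_j|)_+$, whose integral is at least $\gamma x_j^2$. Indeed, if $|p|\le g$ everywhere, use \eqref{eq:used}. Otherwise the $1$-Lipschitz function $\min\{|p|,g\}$ takes the value $h=g_\gamma(|t_0-a_j|,x_j)$ at some $t_0$, and \eqref{eq:tent} applies.
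\end{enumerate}
Integrating \eqref{eq:test} yields
\begin{equation}\label{eq:upper}
\min_\pi\cost_\gamma(\pi)\le\Phi_\gamma .
\end{equation}

\subsection{Lower bounds in the Frobenius norm}
As in \cite{HW}, we pass from unitary to doubly stochastic matrices. The resulting expressions are not linear in these matrices, so Birkhoff's theorem does not apply. We use a transport inequality instead.

Put $G(u,x)=\int_0^u\sqrt{v^2+x^2}\,dv$. Let $\xi_j,\xi_j'$, $j=1,\dots,n$, be finitely supported probability measures on $\mathbb R$ with $\sum\xi_j=\sum\xi_j'$. We claim that
\begin{equation}\label{eq:flux}
\begin{split}
\Phi\le{}&\sum_{j\le n_1}\int G(|c-a_j|,x_j)\,d|\xi_j-\xi_j'|(c)\\
&+\sum_{j>n_1}\Big(\int G(|c-a_j|,0)\,d\xi_j(c)+\int G(|c-b_j|,0)\,d\xi_j'(c)\Big).
\end{split}
\end{equation}
Fix $t$ outside the supports and different from all $a_j,b_j$. With $\mathcal I=(-\infty,t)$ consider
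\begin{align*}
f_j&=\xi_j(\mathcal I)-\xi_j'(\mathcal I) &&(j\le n_1),\\
f_j&=\xi_j(\mathcal I)-\mathbf 1_{\mathcal I}(a_j),\qquad f_j'=\mathbf 1_{\mathcal I}(b_j)-\xi_j'(\mathcal I) &&(j>n_1).
\end{align*}
These numbers lie in $[-1,1]$ and add up to $m(t)$. For $j>n_1$, a nonzero $f_j$ has the sign of $a_j-t$, and a nonzero $f_j'$ has the sign of $t-b_j$. So each nonzero number belongs to its own member of \eqref{eq:list}, of the same sign. It follows that
\[
\varphi(t)\le\sum_{j\le n_1}\rho_j(t)|f_j|+\sum_{j>n_1}\big(|a_j-t|\,|f_j|+|t-b_j|\,|f_j'|\big).
\]
For $j\le n_1$, $|f_j|$ is at most the $|\xi_j-\xi_j'|$-measure of the points separated from $a_j$ by $t$. For $j>n_1$ the same holds with the measure $\xi_j$, and for $|f_j'|$ with $\xi_j'$ and $b_j$. Integration over $t$ proves \eqref{eq:flux}. The same proof works with $\Phi_{\max}$ in place of $\Phi$, if $G$ is replaced by
\[
G_{\max}(u,x)=\int_0^u\max\{v,x\}\,dv=\begin{cases}ux,&u\le x,\\ \frac12(u^2+x^2),&u\ge x.\end{cases}
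\]

For $x>0$ the quotient $G/G_{\max}$ increases on $0<u\le x$. For $u=x\sinh\theta\ge x$ it equals $\tanh\theta+\theta/\cosh^2\theta$, with derivative $2(1-\theta\tanh\theta)/\cosh^2\theta$. Hence
\begin{equation}\label{eq:tau}
G\le\tau\,G_{\max},\qquad\text{with equality for }u=x\sinh\tau .
\end{equation}

For $u,x,y\ge0$ put $d(u,x,y)=\sqrt{(u^2+x^2+y^2)^2-4x^2y^2}$. The Cauchy--Schwarz inequality and $(P+P')^2=(P-P')^2+4PP'$ give
\begin{equation}\label{eq:CS}
(u^2+x^2+y^2)(P+P')-4xy\sqrt{PP'}\ge d(u,x,y)\,|P-P'|,\qquad P,P'\ge0 .
\end{equation}
Furthermore,
\begin{equation}\label{eq:d}
d(u,x,y)\ge2G_{\max}(u,x),\qquad d(2u,x,y)\ge2G(u,x)+2G(u,y).
\end{equation}
The first bound follows from $d(u,x,y)^2=(u^2+y^2-x^2)^2+4u^2x^2$. The second follows from $d(2u,x,y)^2\ge8u^2(2u^2+x^2+y^2)$ and $G(u,x)\le u\sqrt{u^2+x^2}$.

Let $Z\in\Z$ be arbitrary, and put $P_{jk}=|(V_1)_{jk}|^2$ and $P'_{jk}=|(V_2)_{jk}|^2$. By \eqref{eq:off},
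\begin{multline*}
\|\tilde H-D\|_F^2\ge\sum_{j,k}\Big((a_j-c_k)^2P_{jk}+(b_j-c_k)^2P_{jk}'\\
+(x_j^2+y_k^2)(P_{jk}+P_{jk}')-4x_j|y_k|\sqrt{P_{jk}P_{jk}'}\Big).
\end{multline*}
For $j\le n_1$ the summand is at least $2G_{\max}(|c_k-a_j|,x_j)|P_{jk}-P_{jk}'|$, by \eqref{eq:CS} and \eqref{eq:d}. For $j>n_1$ it is at least the sum of its first two terms. Let $\xi_j$ and $\xi_j'$ place the masses $P_{jk}$ and $P'_{jk}$ at $c_k$. The two versions of \eqref{eq:flux}, together with \eqref{eq:tau}, give
\begin{equation}\label{eq:lowerdelta}
\delta_F(H)^2\ge2\Phi_{\max},\qquad\delta_F(H)^2\ge\frac2\tau\,\Phi .
\end{equation}

To bound $\ell_F$, put $U=V_1V_2^H$ and now $P_{jk}=|u_{jk}|^2$. By \eqref{eq:blocks},
\[
2V_1\tilde H_{21}V_1^H=(A-UBU^H)+\imath(XU^H-UX).
\]
The two terms are orthogonal, because
\[
\tr\big((A-UBU^H)(XU^H-UX)\big)=\tr\big((AX-BX)(U^H-U)\big)=0 .
\]
Therefore
\[
4\|\tilde H_{21}\|_F^2\ge\sum_{j,k}\Big(\big((a_j-b_k)^2+x_j^2+x_k^2\big)P_{jk}-2x_jx_k\sqrt{P_{jk}P_{kj}}\Big).
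\]
Write $\Gamma_{jk}=G(\frac12|a_j-b_k|,x_j)+G(\frac12|a_j-b_k|,x_k)$. For $j,k\le n_1$ the summands $(j,k)$ and $(k,j)$ together are at least $2\Gamma_{jk}|P_{jk}-P_{kj}|$, by \eqref{eq:CS} and \eqref{eq:d}. Every other summand is at least $2\Gamma_{jk}P_{jk}$. For each $(j,k)$ let both $\xi_j$ and $\xi_k'$ place the mass $P_{jk}$ at $\frac12(a_j+b_k)$. This point is symmetric in $j,k$ when $j,k\le n_1$. Thus \eqref{eq:flux} gives $4\|\tilde H_{21}\|_F^2\ge2\Phi$.

If $H$ is skew-Hermitian, then $X=0$ and all variants of $\Phi$ coincide. So \eqref{eq:cost}, \eqref{eq:upper} and \eqref{eq:lowerdelta} give $\frac12\delta_F^2=\Phi=\min\cost_1$. This minimum is $\frac14\sum_k(a_k^\uparrow-b_k^\uparrow)^2$, where the arrow denotes increasing rearrangement. By the Hoffman--Wielandt theorem it equals $\min_U\frac14\|A-UBU^H\|_F^2=\ell_F^2$. We have proved the following.

\begin{Theorem}[Frobenius norm]\label{thm:F}
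For every $H\in\N\cap\Ham$,
\[
\frac2\tau\,\Phi\le\delta_F(H)^2\le2\min_\pi\cost_1(\pi)\le2\sqrt2\,\Phi,\qquad
\frac12\,\Phi\le\ell_F(H)^2\le\min_\pi\cost_{1/2}(\pi)\le\Phi .
\]
If $H$ is skew-Hermitian, then $\frac12\delta_F(H)^2=\ell_F(H)^2=\Phi=\frac14\sum_k(a_k^\uparrow-b_k^\uparrow)^2$.
\end{Theorem}

The first bound in \eqref{eq:lowerdelta} is attained when the real parts of the eigenvalues are small compared with the gaps between the imaginary parts. Assume that
\begin{equation}\label{eq:sep}
2x_j\le\min\{|a_j-a_k|,\,|a_j-b_k|\}\qquad\text{for all }j\le n_1,\ k\ne j .
\end{equation}
The skew-Hermitian part of $H$ has the same $a_j,b_j$ and $X=0$. Its list \eqref{eq:list} differs from the list defining $\varphi_{\max}$ only on the disjoint intervals $|t-a_j|<x_j$. On such an interval $m(t)=m(a_j)$, the pair $\pm|t-a_j|$ is replaced by $\pm x_j$, and all other members have modulus at least $x_j$. So $\varphi$ grows by $x_j-|t-a_j|$ if $m(a_j)\neq0$, and is unchanged otherwise. Hence
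\[
\Phi_{\max}=\tfrac14\sum_k(a_k^\uparrow-b_k^\uparrow)^2+\sum_{j\le n_1,\ m(a_j)\ne0}x_j^2 .
\]
If $\pi$ matches the $a$'s with the $b$'s in increasing order, then $j\le n_1$ is idle exactly when $m(a_j)=0$. So the right side is $\cost_1(\pi)$, and we obtain an exact formula.

\begin{Theorem}\label{thm:exact}
If $H\in\N\cap\Ham$ satisfies \eqref{eq:sep}, then
\[
\delta_F(H)^2=\frac12\sum_{k=1}^n(a_k^\uparrow-b_k^\uparrow)^2+2\sum_{j\le n_1,\ m(a_j)\ne0}x_j^2,
\]
and the minimum is attained by $Z_\pi$ for the increasing matching $\pi$.
\end{Theorem}

\subsection{Arbitrary unitarily invariant norms}
In this subsection $\pi$ minimizes $\cost_1$, and $p$ is the function constructed in Section~\ref{sec:upper} for $\gamma=1$. By \eqref{eq:used}, $x_j\le(|s_j|+|s_{\pi^{-1}(j)}|)/\sqrt2$ for every used $j$. Hence $\|X_\pi\|\le\sqrt2\|K_\pi\|$ in every unitarily invariant norm, and \eqref{eq:Hpi} gives
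\begin{equation}\label{eq:byK}
\|(H_\pi)_{21}\|\le(1+\sqrt2)\|K_\pi\|,\qquad\|H_\pi-D_\pi\|\le(1+\sqrt2)\|K_\pi\oplus K_\pi\| .
\end{equation}

We first bound $K_\pi$ by $w$. Fix $t$ and $r\ge0$, and suppose that $q\ge1$ links satisfy $|s_j|-|t-t_j|>\sqrt2r$. By \eqref{eq:link}, $|p(t)|>\sqrt2r$ and these $s_j$ have the sign of $p(t)$, say positive. Build the list \eqref{eq:list} in the three steps of Section~\ref{sec:upper}, with $\rho_j(t)$ in place of $g$. Every link contributes $s_j+|t-t_j|\ge p(t)>r$, and our $q$ links contribute a second number greater than $r$. Every idle $j$ contributes $\rho_j(t)\ge p(t)/\sqrt2>r$, by \eqref{eq:idle}. The third step does not decrease any positive number. So at least $n+q$ eigenvalues of $S(t)$ exceed $r$, and $\nu(t,r)\ge q$. Integration gives
\begin{equation}\label{eq:Kw}
\sum_j\big(|s_j|-\sqrt2\,r\big)_+\le w(r).
\end{equation}

Next we show that for every $Z\in\Z$ and $\varepsilon>0$ the singular values $\sigma_j$ of $\tilde H_{21}$ satisfy
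\begin{equation}\label{eq:wR}
w(4\varepsilon)\le7\sum_j(\sigma_j-\varepsilon)_+ .
\end{equation}
For a Hermitian matrix $T$ let $N(T)$ be the number of its eigenvalues in $[1,\infty)$, and $n_+(T)$ the number of positive ones. Put $h(u,y)=(u+2y)/(u^2+y^2)$. The following lemma is a matrix version of the weak-type estimate of Boole and Loomis \cite{Loo}. Its proof uses a perturbation determinant, as in Krein's theory of the spectral shift.

\begin{Lemma}\label{lem:boole}
Let $a_j\in\mathbb R$, $y_j>0$, $V\in\mathbb C^{n\times q}$ and $T(t)=V^H\diag(h(a_j-t,y_j))V$. Then $\int_{\mathbb R}N(T(t))\,dt\le7\|V\|_F^2$.
\end{Lemma}

\begin{proof}
Both sides depend only on $VV^H$, so we may assume that $V\ne0$ has full column rank. Let $\Lambda=\diag(a_j+\imath y_j)$ and write $V^H(\Lambda-tI)^{-1}V=T_1-\imath T_2$ with Hermitian $T_1,T_2$. Then $T_2>0$ and $T=T_1+2T_2$. Denote the eigenvalues of $T_2^{-1/2}(I-T_1)T_2^{-1/2}$ by $\cot\theta_k$ with $0<\theta_k<\pi$. With $\theta_0=\arctan\frac12$, Sylvester's law of inertia gives
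\[
N(T(t))=\#\{k:\theta_k\ge\theta_0\}\le\frac1{\theta_0}\sum_k\theta_k .
\]
The sum $\sum_k\theta_k$ tends to $0$ as $t\to-\infty$, and it is a continuous argument of
\[
\det(I-T_1+\imath T_2)=\frac{\det(\Lambda-VV^H-tI)}{\det(\Lambda-tI)} .
\]
The eigenvalues $\zeta_j$ of $\Lambda$ and $\zeta_j'$ of $\Lambda-VV^H$ lie in the open upper half-plane. Hence $\sum_k\theta_k=\sum_j(\arg(\zeta_j'-t)-\arg(\zeta_j-t))$, with arguments in $(0,\pi)$. Since $\int_{-R}^R\arg(\zeta-t)\,dt=\pi(R-\re\zeta)+o(1)$ as $R\to\infty$, we get $\int\sum_k\theta_k\,dt=\pi\tr VV^H$. Finally, $\pi/\theta_0<7$.
\end{proof}

To prove \eqref{eq:wR}, scale to $\varepsilon=1$ and work in the basis of \eqref{eq:pencil}. With $\Delta$ from \eqref{eq:inertia}, write $(\Delta-I)_+=VV^H$. Then $n_+(S(t)-I-VV^H)\le n$. Let $M$ be the restriction of $S(t)-I$ to the spectral subspace of $S(t)$ for $|\lambda|>4$, and let $M^\dagger$ be its inverse, extended by zero. Let $\hat V$ be the component of $V$ in this subspace. By compression, $n_+(M-\hat V\hat V^H)\le n$. Comparing the two Schur complements of $\left[\begin{smallmatrix}M&\hat V\\\hat V^H&I\end{smallmatrix}\right]$ gives the Birman--Schwinger identity
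\[
n_+(M)-n_+(M-\hat V\hat V^H)=N(V^HM^\dagger V).
\]
So the number $\nu_+(t)$ of misplaced eigenvalues greater than $4$ is at most $N(V^HM^\dagger V)$.

With $y_j=\sqrt{x_j^2+4}$ we have
\begin{equation}\label{eq:major}
M^\dagger\le\diag\big(h(a_j-t,y_j)\big)\oplus\diag\big(h(t-b_j,y_j)\big).
\end{equation}
This is checked block by block. Take a block $\left[\begin{smallmatrix}u&x\\x&-u\end{smallmatrix}\right]$, and put $\rho^2=u^2+x^2$ and $y^2=x^2+4$. If $\rho\le4$, the block of $M^\dagger$ is zero and $h(\pm u,y)\ge0$. If $\rho>4$, it is
\[
\frac1{\rho^2-1}\begin{bmatrix}u+1&x\\x&-u+1\end{bmatrix}\le\frac1{\rho^2-1}\begin{bmatrix}u+x+1&0\\0&-u+x+1\end{bmatrix}.
\]
For $v=\pm u$ the inequality $(v+x+1)/(\rho^2-1)\le h(v,y)$ is equivalent to
\[
5(v+x+1)\le(2y-x-1)(\rho^2-1).
\]
This holds because $v+x\le\sqrt2\rho$, $2y-x\ge2\sqrt3$, and $5(\sqrt2\rho+1)\le(2\sqrt3-1)(\rho^2-1)$ for $\rho\ge4$. The case $x=0$ covers the $1\times1$ blocks.

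Split $V$ into its upper and lower $n$ rows. By \eqref{eq:major}, $V^HM^\dagger V\le T'(t)+T''(-t)$ with $T',T''$ as in Lemma~\ref{lem:boole}. Weyl's inequalities give $\nu_+(t)\le N(2T'(t))+N(2T''(-t))$. Hence
\[
\int\nu_+(t)\,dt\le14\|V\|_F^2=14\tr(\Delta-I)_+ .
\]
The same argument for $-H$ bounds the negative misplaced eigenvalues in terms of $\tr(-\Delta-I)_+$. Adding the two bounds proves \eqref{eq:wR}.

Now define
\[
\kappa_k=\inf_{r\ge0}\big(kr+w(r)\big),\qquad\Sigma=\diag(\kappa_k-\kappa_{k-1})_{k=1}^n .
\]
The sequence $\kappa_k$ is concave and nondecreasing, and $\kappa_0=0$. So $\kappa_k$ is the Ky Fan norm $\|\Sigma\|_{(k)}$. Every matrix $R$ satisfies $\|R\|_{(k)}=\inf_{\varepsilon>0}(k\varepsilon+\sum_j(\sigma_j(R)-\varepsilon)_+)$. Thus \eqref{eq:Kw}, \eqref{eq:wR} and $4\sqrt2<7$ give
\[
\|K_\pi\|\le\sqrt2\,\|\Sigma\|,\qquad\|\Sigma\|\le7\|\tilde H_{21}\|,\qquad\|K_\pi\|\le7\|\tilde H_{21}\|
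\]
in all Ky Fan norms, and hence in all unitarily invariant norms. Replacing $Z$ by $ZJ$ gives the same bounds with $\tilde H_{12}$. Ky Fan dominance passes to direct sums, and $\|\tilde H_{21}\oplus\tilde H_{12}\|\le\|\tilde H-D\|$ for every diagonal $D$. Together with \eqref{eq:byK} and $7(1+\sqrt2)<17$, this proves the next result.

\begin{Theorem}[All unitarily invariant norms]\label{thm:all}
Let $H\in\N\cap\Ham$. In every unitarily invariant norm,
\[
\tfrac17\|\Sigma\|\le\ell(H)\le(2+\sqrt2)\|\Sigma\|,\qquad
\tfrac17\|\Sigma\oplus\Sigma\|\le\delta(H)\le(2+\sqrt2)\|\Sigma\oplus\Sigma\| .
\]
If $\pi$ minimizes $\cost_1$, then in all these norms simultaneously
\[
\|(H_\pi)_{21}\|\le17\,\ell(H),\qquad\|H_\pi-D_\pi\|\le17\,\delta(H).
\]
\end{Theorem}

\subsection{Exact values in the trace norm and in the spectral norm}
By \eqref{eq:blocks} and the Lidskii--Mirsky inequality, every $Z\in\Z$ and every diagonal $D$ satisfy
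\[
\|\tilde H-D\|_{\tr}\ge\|\tilde H_{21}\|_{\tr}+\|\tilde H_{12}\|_{\tr}\ge\|\tilde A-\tilde B\|_{\tr}\ge\sum_k|a_k^\uparrow-b_k^\uparrow|=\int|m(t)|\,dt .
\]
The integral is $2w(0)$. The indices $j\le n_1$ cancel in $m$. So equality holds for the canonical form in which the $a_j$ and $b_j$, $j>n_1$, are paired in increasing order.

We turn to $\ell_2$. By \eqref{eq:inertia} and Weyl's inequality, $\ell_2(H)\ge\eta$. For the converse, attach an interval to each block of \eqref{eq:pencil}. For $j>n_1$ these are the \emph{source} $[a_j-\eta,a_j+\eta]$ and the \emph{sink} $[b_j-\eta,b_j+\eta]$. For $j\le n_1$ it is the \emph{relay} $\{t:\rho_j(t)\le\eta\}$, which may be empty. All lengths are at most $2\eta$. Let $c(t)$ be the number of relays containing $t$.

At most $n$ eigenvalues of $S(t)$ exceed $\eta$, and at most $n$ eigenvalues of $S(t')$ are below $-\eta$. By \eqref{eq:list} this means
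\begin{align*}
\#\{\text{sources in }(t,\infty)\}+\#\{\text{sinks in }(-\infty,t)\}&\le n_2+c(t),\\
\#\{\text{sources in }(-\infty,t')\}+\#\{\text{sinks in }(t',\infty)\}&\le n_2+c(t').
\end{align*}
For $t'-t>2\eta$ the sum of these inequalities is
\begin{equation}\label{eq:hall}
\#\{\text{sources in }(t,t')\}\le\#\{\text{sinks meeting }[t,t']\}+c(t)+c(t').
\end{equation}

Consider the intersection graph of all the intervals. Suppose that after deleting a set $\mathcal R$ of vertices no path joins a source to a sink. Then no component of the union of the surviving intervals contains both a source and a sink. By grouping components we can cover the surviving sources by disjoint segments $[t_i,t_i']$ with the following properties. Each segment contains a surviving source and meets no surviving sink. Its endpoints lie in no surviving interval. Between any two segments lies a surviving sink.

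The endpoints are then more than $2\eta$ apart from each other. So no sink meets two segments, and no relay contains two endpoints. Summing \eqref{eq:hall} over the segments shows that the number of surviving sources is at most the number of deleted sinks and relays. Thus $|\mathcal R|\ge n_2$. By Menger's theorem \cite{Sch} there are $n_2$ vertex-disjoint paths from the sources to the sinks. They exhaust all sources and sinks, so their inner vertices are relays.

Let $\alpha,\beta$ be points of the relay with index $j$. Its block can be made congruent to $\diag(\alpha-t,t-\beta)$ by a constant Hermitian perturbation of norm at most $\eta$. To see this, put
\[
\mu=\tfrac12(\alpha+\beta),\qquad s=\tfrac12(\alpha-\beta),\qquad e=|\mu-a_j|,\qquad q=\frac{x_j|s|}{|s|+e},
\]
with $q=0$ if $s=0$. A hyperbolic rotation transforms $\diag(\alpha-t,t-\beta)=\diag(\mu-t,t-\mu)+sI$ by congruence into
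\[
\begin{bmatrix}\mu-t+s'&q\\q&t-\mu+s'\end{bmatrix},\qquad s'=\operatorname{sign}(s)\sqrt{s^2+q^2}.
\]
The difference from the given block has the spectral norm
\[
\sqrt{s^2+q^2}+\sqrt{e^2+(x_j-q)^2}=\sqrt{(|s|+e)^2+x_j^2}=\max\{\rho_j(\alpha),\rho_j(\beta)\}\le\eta .
\]

On each path $\mathcal I_0,\dots,\mathcal I_l$ choose points $\omega_k\in\mathcal I_{k-1}\cap\mathcal I_k$. Change the source block to $\omega_1-t$ and the sink block to $t-\omega_l$. Change the block of the relay $\mathcal I_k$ to one congruent to $\diag(\omega_{k+1}-t,t-\omega_k)$. The total perturbation is block diagonal, so its norm is at most $\eta$. The blocks of a path together are now congruent to $\bigoplus_k\diag(\omega_k-t,t-\omega_k)$. Arbitrarily small off-diagonal entries make these summands nonsingular for all real $t$. The blocks on no path are already nonsingular for all real $t$. By \eqref{eq:dist}, $\ell_2(H)\le\eta$. We record both results.

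\begin{Theorem}[Trace norm and spectral norm]\label{thm:ends}
For every $H\in\N\cap\Ham$ we have $\delta_{\tr}(H)=2w(0)$, and this value is attained by a canonical form \eqref{eq:can}. The spectral distance from $H$ to the Hamiltonian matrices without purely imaginary eigenvalues is $\ell_2(H)=\eta$.
\end{Theorem}

\subsection{Normal skew-Hamiltonian matrices}
A matrix $W$ is skew-Hamiltonian, $(JW)^H=-JW$, exactly when $\imath W\in\Ham$. Multiplication by $\imath$ changes neither normality nor $\delta$ nor $\ell$. So Theorems~\ref{thm:F}, \ref{thm:exact}, \ref{thm:all} and \ref{thm:ends} apply to normal $W$ through $H=\imath W$, with real eigenvalues in the role of imaginary ones.

\section{Distance to diagonal form for normal per(skew)-Hermitian matrices under unitary perplectic similarity}\label{sec:per}
Let $F_k$ be the $k\times k$ matrix with ones on the antidiagonal and zeros elsewhere, and let $F=F_{2n}$. A matrix $M$ is per-Hermitian if $FM$ is Hermitian, and $P$ is perplectic if $P^HFP=F$. Define $\delta(M)$ and $\ell(M)$ as before, with unitary perplectic matrices in place of $\Z$.

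The unitary matrix $T=I_n\oplus\imath F_n$ satisfies $T^HFT=\imath J$. Hence $M$ is per-Hermitian exactly when $H=\imath T^HMT$ is Hamiltonian, and $P$ is perplectic exactly when $T^HPT$ is symplectic. Similarity by $T$ preserves the set of diagonal matrices and the singular values of the lower left block. So $\delta(M)=\delta(H)$ and $\ell(M)=\ell(H)$. Finally, $J(H-\imath tI)=T^HF(M-tI)T$. This gives the following.

\begin{Theorem}
Let $M\in\mathbb C^{2n\times2n}$ be normal and per-Hermitian, and form $w,\Phi,\eta,\Sigma$ from the eigenvalue curves of $F(M-tI)$. Then the bounds and equalities of Theorems~\ref{thm:F}, \ref{thm:all} and \ref{thm:ends} for $H=\imath T^HMT$ hold for $\delta(M)$ and $\ell(M)$. Moreover, $\ell(M)$ is the distance from $M$ to the per-Hermitian matrices without real eigenvalues.
\end{Theorem}

The perskew-Hermitian matrices are the matrices $\imath M$ with $M$ per-Hermitian, so they are covered as well.

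\section{Algorithm for computing a nearly optimal transformation}\label{sec:alg}
For $H\in\N\cap\Ham$ the proofs yield the following procedure.
\begin{enumerate}
\item Find $Z_0\in\Z$ that gives the canonical form \eqref{eq:can}, for instance as in \cite[Section 4]{BFS}. Normalize it as in Section~\ref{sec:ham} and read off $a_j,b_j,x_j$.
\item Solve the assignment problem \eqref{eq:assign} with $\gamma=1$, and form its permutation matrix $\Pi$.
\item Return
\[
Z=Z_0Z_\pi=\frac12Z_0\begin{bmatrix}I+\Pi&\imath(I-\Pi)\\-\imath(I-\Pi)&I+\Pi\end{bmatrix}.
\]
\end{enumerate}

\subsection{Guarantees}
Steps 2 and 3 take $O(n^3)$ arithmetic operations \cite{Sch}. In exact arithmetic, Theorem~\ref{thm:F} shows that the off-diagonal part of $Z^HHZ$ has Frobenius norm at most
\[
(\sqrt2\,\tau)^{1/2}\,\delta_F(H)\le1.31\,\delta_F(H).
\]
Under \eqref{eq:sep} it has norm exactly $\delta_F(H)$. Theorem~\ref{thm:all} gives the factor $17$ in every unitarily invariant norm. With $\gamma=\frac12$ in Step 2, the lower left block has Frobenius norm at most $\sqrt2\,\ell_F(H)$.

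\subsection{Examples}
Let $0<x\le u$ and $n_2=1$, and take
\[
b_n=0,\qquad a_n=2nu,\qquad a_j=b_j=2ju,\quad x_j=x\quad(j<n).
\]
So $n-1$ pairs of eigenvalues $\pm x+2\imath ju$ lie between two simple imaginary eigenvalues. Every canonical form \eqref{eq:can} has $D_3=\pm nu$, and its squared off-diagonal Frobenius norm is $2n^2u^2$. Theorem~\ref{thm:exact} gives
\[
\delta_F(H)^2=2nu^2+2(n-1)x^2 .
\]
The canonical form therefore misses the optimum by a factor of at least $\sqrt{n/2}$.

In this example $m=1$ on $(0,2nu)$, and there $\varphi(t)$ is the distance from $\imath t$ to the spectrum. Hence $\Phi=2nG(u,x)+O(1)$, and $\delta_F^2/\Phi\to2G_{\max}(u,x)/G(u,x)$ as $n\to\infty$. Since $\sinh\tau>1$, we may take $u=x\sinh\tau$. By \eqref{eq:tau} the limit is then $2/\tau$. So this constant in Theorem~\ref{thm:F} is best possible.

Normality cannot be dropped. For $H=\left[\begin{smallmatrix}0&1\\-\varepsilon&0\end{smallmatrix}\right]\in\Ham$ we have $\det S(t)=\varepsilon-t^2$, and $\Phi\sim\frac43\varepsilon^{3/2}$ as $\varepsilon\downarrow0$. On the other hand, $\ell_F(H)^2\le\varepsilon^2$.

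\section{Concluding Remarks}
For complex normal matrices with any of the four structures, one plane region determines, up to absolute constants, how close to diagonal or block triangular form a unitary structure-preserving similarity can come. Its base length gives $\delta_{\tr}$ exactly, its height gives $\ell_2$ exactly, and its area gives $\delta_F^2$ and $\ell_F^2$ up to small factors. Starting from the canonical form, one assignment problem produces a transformation that is nearly optimal in all unitarily invariant norms.

We do not claim that the constants $2\sqrt2$ and $\frac12$ in Theorem~\ref{thm:F}, or those in Theorem~\ref{thm:all}, are optimal. An exact formula for $\delta_F$ without the assumption \eqref{eq:sep} remains open. Real matrices under real transformations have not been treated.

\end{document}
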